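# The Optimal Convergence Rate of Empirical CVaR Problems with Bounded Convex Costs, Simultaneously for All Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of the conditional value-at-risk (CVaR) at level β is usually carried out on N independent samples. For a convex problem with costs bounded by M and VC dimension h, Takeda and Kanamori bounded the error of the sampled optimal value, with probability 1−η, by a quantity of order M(1−β)⁻¹√((h log(N/h)+log(1/η))/N).

In this paper, under the same assumptions, we bound the error by an absolute constant times M√((h+log(1/η))/((1−β)N)). The bound holds simultaneously for all β∈(0,1), with no iterated logarithm. For h≥3 and η≤1/100, it is attained up to a constant factor whenever it is smaller than M. It cannot be derived from uniform convergence, and it fails without convexity. We also bound the excess CVaR of every empirical solution.

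**Key words.** Conditional Value-at-Risk, Monte Carlo Sampling, VC Dimension, Minimax Duality, Chaining, Support Vector Machine.

## 1 Introduction

A decision maker who faces uncertain data may minimize the average cost or the worst cost. The conditional value-at-risk [18] lies between the two, since it averages the worst fraction 1−β of the outcomes. Takeda and Kanamori [21] applied it to statistical learning and asked how many samples are needed to approximate the optimal value. Their main result, Theorem 3.3 of [21], bounds the error with probability 1−η by

$$\frac{2M(3-\beta)}{1-\beta}\sqrt{\frac{h\log 2N+h-h\log h-\log(\eta/4)}{N}}+\frac1N. \tag{1}$$

In this paper we determine the correct order of this error. We keep the assumptions of [21]: independent samples, a convex feasible set, a bounded cost that is convex in the decision, and finite VC dimension. The results are as follows.

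(i). The error is at most CM√((h+log(1/η))/((1−β)N)) for an absolute constant C, and this order cannot be improved.

(ii). The bound holds for all β on one event, so β may be chosen after seeing the data at no cost.

(iii). Every empirical solution has excess CVaR of the same order, plus a term of order Mh log(1/(1−β))/((1−β)N). This term is necessary as β approaches 1.

For a single decision, the effective sample size is known to be (1−β)N [3, 23]. Mansouri [15] obtained the optimal rate for finite sets of decisions, and Mhammedi, Guedj & Williamson [16] obtained a PAC-Bayesian bound with this sample size. For infinite classes, [11, 12, 17] use uniform convergence. The general bounds of [12, 17] keep the factor 1/(1−β), although [17] allows heavy tails. Levy et al. [13] treat gradient methods for Lipschitz convex costs. The scenario theory of [1] concerns a different quantity, the probability of exceeding an empirical threshold.

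The strongest bound we can derive from earlier work for VC classes comes from the relative deviation inequality of Li, Long & Srinivasan [14]. It has h log(e/(1−β)) in place of h (Proposition 3.4). We show that this is the limit of uniform convergence, so (i) needs a different argument.

Our argument uses optimal dual solutions, and several of its ingredients have precedents. The dual density of a fixed cost is used in [16]. Guigues, Juditsky & Nemirovski [7] bound an optimal value through a certificate of optimality. Conditioning on a fixed set of small probability removes a logarithm in Hanneke's work [8]. Carmon, Livni & Yehudayoff [4] obtain a two-term bound for empirical minimizers by treating a nonnegative optimality gap multiplicatively, as we do for (iii). As far as we know, the results (i)–(iii) and the chaining of dual solutions across β are new.

Section 2 fixes the notation, and Section 3 states the results. Section 4 contains the proofs. Section 5 applies the results to classification and regression, and Section 6 concludes.

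## 2 Preliminaries

### 2.1 Uncertain Problem

Let X be a nonempty convex subset of a real vector space, and let P be a probability measure on an uncertainty set 𝒰. The cost f(x,u) is convex in x, measurable in u, and satisfies |f|≤M. We call this a *convex problem*. The samples u₁,…,u_N are drawn independently from P. Their empirical measure is P_N, and Pg denotes the integral of g. As usual in VC theory, suprema over the class are assumed to be measurable.

Let h be the VC dimension of the family of level sets

$$\{u: f(x,u)>y\},\qquad x\in X,\ y\in\mathbb R .$$

We assume h<∞. Since the family contains ∅ and 𝒰, we have h≥1.

This h is the dimension, in Vapnik's sense [22], of the class {α+[f(x,·)−α]⁺/(1−β) : x∈X, |α|≤M} used in [21]. Indeed, each level set of that class is a level set of f, and α=−M produces all of them. The set X may be infinite dimensional. For example, h=1 if X is a convex set of nondecreasing functions from [0,1] to [0,1] and f(x,u)=x(u).

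### 2.2 Conditional Value-at-Risk

Throughout we write τ=1−β. Following [18], put

$$F_\beta(x,\alpha)=\alpha+\frac1\tau P[f(x,\cdot)-\alpha]^+,\qquad \phi_\beta(x)=\min_{|\alpha|\le M}F_\beta(x,\alpha),\qquad v_\beta=\inf_{x\in X}\phi_\beta(x).$$

Replacing P by P_N defines $\widehat F_\beta$, $\widehat\phi_\beta$ and $\widehat v_\beta$. The CVaR values and optimal values lie in [−M,M]. We use the standard dual formula [20, Chapter 6]

$$\tau\phi_\beta(x)=\max\{P(\omega f(x,\cdot)) : 0\le\omega\le1,\ P\omega=\tau\}. \tag{2}$$

## 3 Accuracy of the Empirical CVaR Problem

The results are stated here and proved in Section 4. The letter C denotes an absolute constant. For η∈(0,1), let

$$r_\beta=\frac{h+\log(1/\eta)}{(1-\beta)N}.$$

**Theorem 3.1.** *For every convex problem, every N≥1 and every η∈(0,1), with probability at least 1−η,*

$$|\widehat v_\beta-v_\beta|\le CM\sqrt{r_\beta}\qquad\text{for all }\beta\in(0,1).$$

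Thus, for fixed h and M, the error tends to zero in probability along any levels β_N with (1−β_N)N→∞. The bound (1) needs (1−β_N)²N/log N→∞.

The error is smaller where the optimal value varies slowly with β.

**Theorem 3.2.** *On the event of Theorem 3.1, for every β>3/4 with r_β≤1,*

$$|\widehat v_\beta-v_\beta|\le CM\Big(\sqrt{r_\beta\,\Delta\log(e/\Delta)}+r_\beta\log(e/r_\beta)\Big),\qquad \Delta=\frac{v_{1-\tau/2}-v_{1-4\tau}}{2M},$$

*where Δ log(e/Δ) is read as 0 if Δ=0.*

The next theorem concerns decisions. Its first term on the right vanishes at every empirical solution.

**Theorem 3.3.** *On the event of Theorem 3.1, for all β∈(0,1) and x∈X,*

$$\phi_\beta(x)-v_\beta\le 2\big(\widehat\phi_\beta(x)-\widehat v_\beta\big)+CM\Big(\sqrt{r_\beta}+\frac{h\log(1/\tau)}{\tau N}\Big).$$

For comparison, we record what follows directly from [14].

**Proposition 3.4.** *Fix β, and drop the convexity assumptions. With probability at least 1−η,*

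$$\sup_{x\in X}|\widehat\phi_\beta(x)-\phi_\beta(x)|\le CM\sqrt{\frac{h\log(e/\tau)+\log(1/\eta)}{\tau N}} .$$

The last theorem shows that Theorem 3.1 is sharp, and that the logarithms in Theorem 3.3 and Proposition 3.4 are necessary.

**Theorem 3.5.** *There are absolute constants c₁>0 and β₁<1 such that, for all N≥1, h≥3 and M>0, each of the following occurs for some convex problem of VC dimension at most h.*

*(a) Given β∈(0,1) and η≤1/100, with probability greater than η,*

$$v_\beta-\widehat v_\beta\ge c_1M\min\{1,\sqrt{r_\beta}\}.$$

*(b) Given β≥β₁, with probability at least 3/4, some minimizer x of $\widehat\phi_\beta$ satisfies*

$$\phi_\beta(x)-v_\beta\ge c_1M\min\Big\{1,\frac{h\log(1/\tau)}{\tau N}\Big\}.$$

*(c) Given β≥β₁, there is a fixed finite set X′⊂X such that, with probability at least 3/4,*

$$\min_{X'}\phi_\beta-\min_{X'}\widehat\phi_\beta\ge c_1M\min\Big\{1,\sqrt{\frac{h\log(1/\tau)}{\tau N}}\Big\}.$$

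Part (c) shows that Theorem 3.1 is false for the nonconvex feasible set X′. It also shows that, on the convex set X, the uniform deviation exceeds the bound of Theorem 3.1 by an unbounded factor.

## 4 Convergence Properties

Replacing f by (f+M)/(2M), we assume 0≤f≤1 and α∈[0,1]. All errors are multiplied by 2M at the end. For ξ=(x,α) and τ∈(0,1], put

$$g_\xi=[f(x,\cdot)-\alpha]^+,\qquad H_\tau(\xi)=\tau\alpha+Pg_\xi,\qquad V(\tau)=\inf_\xi H_\tau(\xi),\qquad v(\tau)=V(\tau)/\tau .$$

Hats denote empirical versions. Then v(τ)=v_β is nonincreasing in τ, with values in [0,1]. Since α∈[0,1], the function V is nondecreasing and 1-Lipschitz.

We attach to each sample an independent uniform variable on [0,1]. The sample space becomes Ω=𝒰×[0,1], which has no atoms, and we keep the symbols P and P_N.

### 4.1 Localized Deviations and Dual Sets

**Theorem 4.1 (relative deviations [14]).** *There is an absolute constant c₀ with the following property. Let 𝒜 be a family of sets of VC dimension at most h, let ε,p∈(0,1] and t≥1, and suppose ε²pK≥c₀(h log(e/p)+t). Then the empirical measure Q_K of K independent samples from any distribution Q satisfies, with probability at least 1−e^{−t},*

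$$|Q_K(A)-Q(A)|\le\varepsilon(Q(A)+p)\qquad\text{for all }A\in\mathcal A .$$

On a fixed set of small probability, the logarithm depends only on probabilities relative to that set.

**Lemma 4.2.** *There is an absolute constant c≥1 with the following property. Let s,ε,p∈(0,1] and t≥1 satisfy ε²psN≥c(h log(e/p)+t), and let S⊂Ω be a fixed set with P(S)≤2s. With probability at least 1−e^{−t},*

$$|(P_N-P)(g_\xi1_S)|\le\varepsilon\big(P(g_\xi1_S)+ps\big)\qquad\text{for all }\xi .$$

*Proof:* Choose S′⊃S of probability s′=min{1,2s}, and let Q=P(·|S′). Let K be the number of samples in S′. For c large, Chernoff's inequality gives |K−s′N|≤εs′N/6 except with probability e^{−t}/2.

Given such a K, these samples are independent with law Q. The sets B=A∩S, where A is a level set of f, have VC dimension at most h. Apply Theorem 4.1 to them with ε/6, p and t+1, which is allowed for c large. Except with conditional probability e^{−t}/2,

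$$|P_N(B)-P(B)|\le\frac KN|Q_K(B)-Q(B)|+\Big|\frac KN-s'\Big|Q(B)\le\frac\varepsilon2s'(Q(B)+p)\le\varepsilon(P(B)+ps).$$

Take A={f(x,·)>α+y} and integrate over y∈[0,1]. ∎

Convexity is used only in the next lemma.

**Lemma 4.3.** *For each τ∈(0,1] there is a set R_τ⊂Ω with P(R_τ)=τ such that*

$$P(g_\xi1_{R_\tau})\ge V(\tau)-\tau\alpha\qquad\text{for all }\xi=(x,\alpha).$$

*Proof:* The set of functions ω in (2) is convex and weakly compact in L²(P). The function P(ωf(x,·)) is linear and weakly continuous in ω, and convex in x. By Fan's minimax theorem [5], which needs no topology on X, the infimum over x and the maximum over ω can be exchanged. Hence some ω satisfies P(ωf(x,·))≥V(τ) for all x.

Let R_τ={(u,y): y≤ω(u)}. Then P(g_ξ1_{R_τ})=P(ωg_ξ)≥P(ω(f(x,·)−α))≥V(τ)−τα. ∎

For a single β, the lower bound on $\widehat v_\beta$ now follows by discarding the samples outside R_τ and applying Lemma 4.2 with s=τ and p=1. To treat all β at once, we must allow for sets R_τ that are neither nested nor continuous in τ. We chain them within each dyadic range of τ. The union bound over the ranges is then paid for by the total variation of v, which is at most 1.

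### 4.2 Proof of Theorems 3.1–3.3

Let t=log(25/η) and κ=h+t. Since h≥1, κ is at most a constant times h+log(1/η).

**Step 1: scales.** Divide (0,1] into blocks (s/2,s], where s=1,1/2,1/4,…. For a given block and j≥1, put

$$r=\frac{\kappa}{sN},\qquad \delta_j=s2^{-j},\qquad \varepsilon_j=\sqrt{4c\,r\,j2^j}.$$

If ε₁>1/4, then r>1/(128c). All three theorems are then trivial on this block, since the errors are at most 1. We call the other blocks *active*.

For an active block, let J be the largest j with ε_j≤1/4. Put Δ_s=v(s/2)−v(2s) for s≤1/2, and Δ₁=1. Let I be the largest j∈{1,…,J} with Δ_s≤2^{1−j}. Then 2^{−I}≤Δ_s+2^{−J}.

By telescoping, Σ_sΔ_s≤3. Since ε_{j+1}≤2ε_j, multiplying s by 4 increases J by at least 1. Each value of J therefore occurs in at most two blocks, and

$$\sum_{\text{active blocks}}2^{-I}\le5. \tag{3}$$

Define Θ=Σ_{j≥I}ε_jδ_j. Using ε_{J+1}>1/4 and Σ_{i≥0}√(1+i)·2^{−i/2}<6, we obtain

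$$\delta_J\le8\Theta,\qquad \Theta\le6\varepsilon_I\delta_I\le9s\sqrt{cr}. \tag{4}$$

We also note that

$$c\big(h\log(e2^j)+t+2j\big)\le4c\kappa j=\varepsilon_j^2\delta_jN. \tag{5}$$

**Step 2: a partition for each τ.** Let τ lie in an active block, and let τ_j be the largest multiple of δ_j that is strictly less than τ. With the convention R₂=Ω, define

$$S_I=R_{2s},\qquad S_j=R_{\tau_j}\setminus(S_I\cup\dots\cup S_{j-1})\quad(I<j\le J),\qquad S_*=\Omega\setminus(S_I\cup\dots\cup S_J).$$

Each S_j has probability at most 2s. Since τ_j determines τ_i for i≤j, there are at most 2^j possible sets S_j in the block, and at most 2^J possible sets S_*. None of them depends on the sample.

For ξ=(x,α), write g=g_ξ and

$$a_j=P(g1_{S_j}),\qquad a_*=P(g1_{S_*}),\qquad b_j=a_I+\dots+a_j,\qquad G=V(\tau)-\tau\alpha .$$

For j>I, Lemma 4.3 gives b_j≥V(τ_j)−τ_jα≥G−δ_j.

For j=I and s≤1/2, the same lemma and b_I≥0 give b_I≥2s[v(2s)−α]⁺. Hence

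$$G=\tau(v(\tau)-\alpha)\le s\Delta_s+b_I/2 .$$

This inequality also holds for s=1, because G≤1. As sΔ_s≤2δ_I, we get

$$b_I\ge\max\{0,\,2G-4\delta_I\}\ge G-2\delta_I. \tag{6}$$

Let D=[G−4δ_I]⁺. If D>0, then b_j≥b_I≥G+D by (6). In either case,

$$b_j\ge G+D-2\delta_j\qquad(I\le j\le J). \tag{7}$$

**Step 3: the good event.** For each possible value of τ_J, fix a point ξ° with H_{τ_J}(ξ°)≤V(τ_J)+δ_J. Put p_*=δ_J+4ch log(1/s)/N. We require the following for all the sets of Step 2.

- (E1) |P_N(g1_{S_j})−a_j|≤ε_j(a_j+δ_j) for all ξ and I≤j≤J.
- (E2) P_N(g1_{S_*})≥(a_*−p_*)/2 for all ξ.
- (E3) P_N(g1_{S_*})≤2a_*+δ_J for the point ξ=ξ° attached to τ_J.

For one set S_j, (E1) fails with probability at most e^{−t−2j}. This follows from Lemma 4.2 with p=2^{−j} and confidence parameter t+2j, whose hypothesis is (5).

Condition (E2) is trivial if p_*>1. Otherwise apply Lemma 4.2 with parameters (s,ε,p,t) equal to (1, 1/2, p_*, t+2J). Its hypothesis follows from (5), from ε_J≤1/4, and from log(e/p_*)≤log(e2^J)+log(1/s). So (E2) fails for one set with probability at most e^{−t−2J}.

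For (E3), any function z with values in [0,1] satisfies P(e^z)≤e^{2Pz}. Markov's inequality gives P_Nz≤2Pz+(t+2J)/N except with probability e^{−t−2J}. By (5), (t+2J)/N≤δ_J.

The total failure probability in the block is therefore at most

$$3e^{-t}\sum_{j\ge I}(2/e^2)^j\le5\cdot2^{-I}e^{-t}.$$

By (3), conditions (E1)–(E3) hold in all active blocks with probability at least 1−25e^{−t}=1−η. The rest of the proof takes place on this event.

**Step 4: lower bound on the empirical objective.** Let ξ be arbitrary. By (E1),

$$\sum_{j=I}^JP_N(g1_{S_j})\ge\frac{b_J}2+\sum_{j=I}^J\Big(\frac12-\varepsilon_j\Big)a_j-\Theta .$$

Summation by parts gives

$$\sum_{j=I}^J\Big(\frac12-\varepsilon_j\Big)a_j=\sum_{j=I}^{J-1}(\varepsilon_{j+1}-\varepsilon_j)b_j+\Big(\frac12-\varepsilon_J\Big)b_J .$$

The coefficients on the right are nonnegative and sum to 1/2−ε_I. By (7) and (4), this expression is at least

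$$\Big(\frac12-\varepsilon_I\Big)(G+D)-4\Theta-\delta_J\ge\Big(\frac12-\varepsilon_I\Big)(G+D)-12\Theta .$$

Since G+D≤2D+4δ_I and ε_I≤1/4, we have (1/2−ε_I)(G+D)≥G/2−4ε_Iδ_I≥G/2−4Θ. Consequently,

$$\sum_{j=I}^JP_N(g1_{S_j})\ge\frac{b_J+G}2-17\Theta. \tag{8}$$

Now b_J≥G−16Θ by (7) and (4), and g≥0. Thus P_Ng≥G−25Θ for every ξ, which gives

$$\widehat V(\tau)\ge V(\tau)-25\Theta. \tag{9}$$

If we instead add (E2) to (8) and use b_J+a_*=Pg, we obtain

$$\widehat H_\tau(\xi)\ge\frac{H_\tau(\xi)+V(\tau)}2-21\Theta-\frac{2ch\log(1/s)}N. \tag{10}$$

**Step 5: upper bound on the empirical value.** Take the point ξ=ξ° attached to τ_J. Then H_τ(ξ)≤V(τ)+2δ_J, that is, Pg≤G+2δ_J.

Combining this with (6) gives G≤6δ_I, and hence a_I≤8δ_I. Combining it with (7) gives

$$a_j\le Pg-b_{j-1}\le6\delta_j\quad(I<j\le J),\qquad a_*=Pg-b_J\le4\delta_J .$$

By (E1) and (E3), P_Ng≤Pg+9Θ+5δ_J. Therefore

$$\widehat V(\tau)\le V(\tau)+9\Theta+7\delta_J\le V(\tau)+65\Theta. \tag{11}$$

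**Step 6: conclusion.** Divide (9) and (11) by τ>s/2. We get

$$|\widehat v(\tau)-v(\tau)|\le130\,\Theta/s\le1170\sqrt{cr}.$$

Since r is at most a constant times r_β, this proves Theorem 3.1.

For Theorem 3.2, use Θ/s≤6ε_I2^{−I} and consider two cases.

- If I<J, then 2^{−I}<Δ_s≤2^{1−I}. So ε_I2^{−I}=√(4crI2^{−I}) is at most a constant times √(rΔ_s log(e/Δ_s)). Moreover Δ_s≤Δ, because τ≤s<2τ, and y log(e/y) increases on [0,1].
- If I=J, then ε_J≥ε_{J+1}/2>1/8, so ε_J2^{−J}=4crJ/ε_J≤32crJ. Moreover 2^J≤1/(64cr)≤1/r_β.

These two estimates prove Theorem 3.2.

For Theorem 3.3, apply (10) with an α that minimizes $\widehat F_\beta(x,\cdot)$. Using H_τ(ξ)≥τφ_β(x) and (11), we find

$$\tau(\phi_\beta(x)-v_\beta)\le2\tau(\widehat\phi_\beta(x)-\widehat v_\beta)+172\Theta+\frac{4ch\log(1/s)}N .$$

Divide by τ, and use (4) and s≥τ. ∎

### 4.3 Proof of Proposition 3.4

Apply Lemma 4.2 with S=Ω, s=1, p=τ, t=log(e/η) and ε²=c(h log(e/τ)+t)/(τN). We may assume ε≤1/2, since the claim is otherwise trivial. The lemma gives $|\widehat F_\beta-F_\beta|\le\varepsilon(F_\beta+1)$ everywhere. At a minimizer α of F_β(x,·), this yields $\widehat\phi_\beta(x)\le\phi_\beta(x)+2\varepsilon$. At a minimizer of $\widehat F_\beta(x,\cdot)$, it yields $\phi_\beta(x)\le\widehat\phi_\beta(x)+4\varepsilon$. ∎

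### 4.4 Proof of Theorem 3.5

Write m=τN. We use the reverse Chernoff inequality of Klein & Young [10]. If B is binomial with mean μ and success probability at most 1/2, and if 0<ε≤1/2 and ε²μ≥3, then

$$\Pr\{B\le(1-\varepsilon)\mu\}\ge e^{-9\varepsilon^2\mu}. \tag{12}$$

Both constructions contain a point 0∈𝒰 at which the cost is always zero. A level set containing this point equals 𝒰, so the point belongs to no shattered set of size two or more.

**Part (a).** We place a standard hard problem on an event of probability τ, as in [13, 15]. Let k=h−1, X=[−1,1]^k and 𝒰={0,±e₁,…,±e_k}. Give each ±e_j probability τ/(2k), and put f(x,u)=(1+⟨x,u⟩)/2 for u≠0. On the nonzero points the level sets are half-spaces, so the VC dimension is at most h. By (2), φ_β(x)=1/2 for every x.

Let N_j^± count the samples equal to ±e_j. Taking α=0 and minimizing over x gives

$$v_\beta-\widehat v_\beta\ge\frac T{2m},\qquad T=m-2\sum_j\min\{N_j^+,N_j^-\}.$$

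Put Z_j=N_j^+−N_j^− and μ=m/k. Then ET=kE|Z₁|, EZ₁²=μ and EZ₁⁴≤μ+3μ². Hölder's inequality gives

$$\mathrm ET\ge\frac{k\mu}{\sqrt{1+3\mu}}\ge\frac12\min\{m,\sqrt{km}\}.$$

Replacing a sample by 0 changes T by at most 2, and only if that sample is nonzero. Hence Var T≤4m by the Efron–Stein inequality.

If m≥1, then ET≥√m/2, and Cantelli's inequality gives Pr{T≥ET/2}≥1/65. If m<1, let B=Σ_jN_j^+, which is binomial with mean m/2. Then B=0, and hence T=m, with probability at least 1/2. In both cases, with probability at least 1/65>η,

$$v_\beta-\widehat v_\beta\ge\tfrac18\min\{1,\sqrt{k/m}\}. \tag{13}$$

Now let t=log(1/η). If t<30 or m<24, then min{1,√(t/m)}≤√30·min{1,√(k/m)}, and (13) suffices. Otherwise apply (12) to B with ε=min{1/2,√(t/(5m))}. With probability at least e^{−0.9t}>η, we have T≥m−2B≥εm, so the error is at least ε/2. The larger of this bound and (13) proves (a).

**Parts (b) and (c).** We combine the coupon collector argument for VC classes (see [2]) with convex costs on a disc, similar to those of Feldman [6]. Let k=⌊h/3⌋ and L=⌊1/τ⌋. Choose β₁ so that log L≥54.

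Let 𝒰 consist of 0 and the pairs (j,i) with 1≤j≤k and 1≤i≤L. Each pair has probability ρ/k, where ρ≤τ will be chosen below, and 0 has the remaining probability. Let w₁,…,w_L be equally spaced unit vectors in ℝ², and let γ=cos(2π/L). Take X to be the product of k unit discs, with

$$f(x,(j,i))=\frac{[\langle x_j,w_i\rangle-\gamma]^+}{1-\gamma}.$$

This cost is convex and takes values in [0,1]. For each j the level sets are traces of half-planes, so the VC dimension is at most 3k≤h. If x_j=w_i, the cost on the j-th group of points is the indicator of (j,i). If x_j=0, it vanishes on that group.

Let N_{ji} count the samples equal to (j,i), and put μ=ρN/k and Y_j=min_iN_{ji}. Set ε=1 if μ≤(log L)/4, and ε=√(log L/(18μ)) otherwise. With a=(1−ε)μ, we claim that

$$\Pr\{N_{ji}\le a\}\ge L^{-1/2},\qquad \mathrm E[N_{ji}-a]^+\le2\varepsilon\mu .$$

In the first case, use Pr{N_{ji}=0}≥e^{−2μ} and EN_{ji}=μ. In the second, use (12) and E[N_{ji}−a]⁺≤εμ+√μ, noting that ε√μ≥1.

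Multinomial counts are negatively associated [9]. Thus the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their means. We have

$$[Y_j-a]^+\le[N_{j1}-a]^+\prod_{i\ge2}1\{N_{ji}>a\},\qquad (1-L^{-1/2})^{L-1}\le\frac1{16}.$$

It follows that

$$\Pr\{Y_j>a\}\le\frac1{16},\qquad \mathrm E[Y_j-a]^+\le\frac{\varepsilon\mu}8. \tag{14}$$

For (b), take ρ=min{τ, k log L/(4N)}, so that a=0. By (14) and Markov's inequality, with probability at least 3/4, at least half of the groups contain an unobserved point (j,i). Set x_j=w_i in those groups and x_j=0 in the others. Then $\widehat\phi_\beta(x)=0$, so x is an empirical solution. On the other hand, v_β=0 and φ_β(x)≥ρ/(2τ). This proves (b).

For (c), take ρ=τ and X′={w₁,…,w_L}^k. Every x∈X′ has cost 1 on a set of probability τ, so φ_β(x)=1. Taking α=0 shows that $\min_{X'}\widehat\phi_\beta\le m^{-1}\sum_jY_j$. Since kμ=m, (14) and Markov's inequality give Σ_jY_j≤(1−ε/2)m with probability at least 3/4. Finally, ε≥min{1,√(k log L/(18m))}, which proves (c). ∎

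## 5 Applications to Statistical Learning Problems

In this section the data (z,y), with z∈ℝⁿ, lie in a bounded set. The parameters (w,b) range over a bounded convex set, and M bounds the resulting cost.

### 5.1 Linear Classification

For labels y∈{±1}, take f=−y(⟨w,z⟩+b) with ‖w‖≤1. The empirical CVaR problem is a convex form of ν-support vector classification [19], with ν=1−β. The level sets are half-spaces in the variables (yz,y), so h≤n+2. By Theorem 3.1, with probability at least 1−η, the optimal values are accurate to

$$CM\sqrt{\frac{n+\log(1/\eta)}{\nu N}}\qquad\text{for all }\nu\in(0,1). \tag{15}$$

The nonconvex variant with ‖w‖=1, also considered in [21], is covered only by Proposition 3.4.

### 5.2 Linear Regression

For λ>0, take f=λ|y−⟨w,z⟩−b|+‖w‖²/2. This gives the CVaR form of ν-support vector regression studied in [21]. Each level set is a union of two half-spaces of ℝ^{n+1}. By Sauer's lemma, such sets have at most (10e)^{2(n+2)}<2^{10(n+2)} traces on 10(n+2) points. Hence h<10(n+2), and (15) holds again.

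In both applications, Theorem 3.3 bounds the excess CVaR along the whole path of solutions indexed by ν. It therefore remains valid when ν is selected from the same data.

## 6 Conclusions

For bounded convex costs of VC dimension h, the worst-case error of the empirical optimal value has order M min{1,√((h+log(1/η))/((1−β)N))}. The upper bound holds for all β at once, and the lower bound holds for h≥3 and η≤1/100. Uniform convergence loses a factor √log(1/(1−β)) as β approaches 1. For empirical solutions, the logarithm appears only in a term of order 1/N.

We have not optimized the constant C, so the explicit bound (1) may be numerically smaller for moderate parameter values. Our lower bounds concern the empirical problem rather than arbitrary estimators. Finding the best constant and treating unbounded costs are natural next steps.
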